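# Lower Bounds for Generalized Alternating Projections on Primal-Dual Embeddings

Claude

*Autonomous unpublished manuscript*

**Abstract.** Generalized alternating projections is a three-parameter method for finding a common point of two convex sets. For subspaces with Friedrichs angle $\theta_F$, its optimal rate $(1-\sin\theta_F)/(1+\sin\theta_F)$ improves on the Douglas-Rachford rate $\cos\theta_F$. We show that this gain is lost on the problems that motivated it, primal-dual embeddings of cone programs. Consider any semidefinite or second-order cone program with a unique, strictly complementary solution whose primal and dual parts are both nonzero in some non-polyhedral block. For all constant parameters in the standard convergent range, except those of Douglas-Rachford type, the error decays exactly like $k^{-1/2}$ from almost every starting point near the solution. We determine the constant up to the choice of an eigenvalue of an explicit matrix. We then let the parameters vary. For each $\theta_F\in(0,\pi/4]$ we construct a cone program and a ball of starting points. From almost every point of the ball, no rule that selects relaxations in $[0,2]$ and averaging in $[0,1]$ gives the projected iterates an asymptotic rate below $\cos\theta_F$. Douglas-Rachford splitting attains this rate.

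## 1 Introduction

Projection methods solve a feasibility problem by treating one set at a time. Generalized alternating projections (GAP) is a family of such methods, with an averaging parameter $\alpha$ and two relaxation parameters $\alpha_1,\alpha_2$. It contains alternating projections and Douglas-Rachford splitting. For two subspaces with Friedrichs angle $\theta_F$, the latter has rate $\cos\theta_F$ [4]. Fält and Giselsson [1] proved that

$$\alpha=1,\quad \alpha_1=\alpha_2=\frac{2}{1+\sin\theta_F}\qquad\text{gives the rate}\qquad \gamma^*=\frac{1-\sin\theta_F}{1+\sin\theta_F},\tag{1}$$

and that this is optimal when only the angle is known. For small angles, (1) needs about $4/\theta_F$ times fewer iterations than Douglas-Rachford splitting.

The application that motivates [1] is cone programming through a primal-dual embedding [2, 5]. The hope is that, once the active constraints are identified, GAP behaves as it does on subspaces. That question is left open in [1]. The rate $\gamma^*$ has since been extended to manifolds that intersect cleanly, and to convex sets on which such manifolds are identified [3]. Polynomial acceleration has been analyzed under the same regularity [6].

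In this paper, we answer the question in the negative. We consider semidefinite and second-order cone programs with a unique, strictly complementary solution at which the cone is curved (Assumption 1), and prove the following.

- For all constant parameters in the convergent range of [1], other than $\alpha_1=\alpha_2=2$, the error is asymptotic to a multiple of $k^{-1/2}$ from almost every starting point near the solution. For the parameters (1), this holds for almost every starting point whose iterates approach the solution (Theorem 2).
- The safeguarded adaptive method of [1] also has error of order $k^{-1/2}$, from all nearby starting points outside a thin cusp (Theorem 1).
- On an explicit family of programs, and from almost every point of a ball, no sequence of parameters in $[0,1]\times[0,2]^2$ has an asymptotic rate below $\cos\theta_F$. Douglas-Rachford splitting attains this rate (Theorem 4).

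Upper bounds of order $k^{-1/2}$ follow from Hölder error bounds [7, 8, 9]. The closest lower bounds that we know of concern unrelaxed alternating projections in particular geometries: a line and an epigraph in the plane, where Douglas-Rachford splitting is also shown to be faster [10], nontransversal semialgebraic sets [11], and an affine set with a second-order cone [12]. Our first two results cover relaxed projections and every program in the class above, which contains the generic solvable semidefinite program. The third covers all parameter rules and is sharp.

The proofs borrow three standard ideas. These are the Schur complement description of the semidefinite cone [14], the separation of slow and fast variables from center manifold theory [15], and pulling a null set back through the iteration, as in [16].

## 2 Preliminaries

All spaces are Euclidean, and symmetric matrices carry the trace inner product. For a closed convex set $\mathcal C$, let $P_{\mathcal C}$ be the projection, $P^\beta_{\mathcal C}=(1-\beta)I+\beta P_{\mathcal C}$, and $R_{\mathcal C}=2P_{\mathcal C}-I$. The GAP iteration for two closed convex sets $\mathcal U,\mathcal V$ is

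$$z^{k+1}=Sz^k,\qquad S=(1-\alpha)I+\alpha P_{\mathcal U}^{\alpha_2}P_{\mathcal V}^{\alpha_1}.\tag{2}$$

Douglas-Rachford splitting is the case $(\alpha,\alpha_1,\alpha_2)=(\frac12,2,2)$. The *error* and the *residual* of a point are

$$r(z)=\operatorname{dist}(z,\mathcal U\cap\mathcal V),\qquad \Delta(z)=\operatorname{dist}(z,\mathcal U)+\operatorname{dist}(z,\mathcal V).$$

**Definition 1.** Let $\mathcal P$ be the set of $(\alpha,\alpha_1,\alpha_2)\in(0,1]\times(0,2]^2$ such that either $\alpha_1,\alpha_2<2$, or $\alpha<1$ and $\min(\alpha_1,\alpha_2)<2$.

This is the range in [1, Assumption 1] with the case $\alpha_1=\alpha_2=2$ removed.

**Fact 1.** The operator $S$ is nonexpansive for all parameters in $[0,1]\times[0,2]^2$. For each compact $\mathcal P_0\subset\mathcal P$ there is $\varepsilon_0>0$ such that, for parameters in $\mathcal P_0$,

$$\|Sz-\bar z\|^2\le\|z-\bar z\|^2-\varepsilon_0\|z-Sz\|^2\qquad\text{if }S\bar z=\bar z,\tag{3}$$

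$$\|Sz-\bar z\|^2\le\|z-\bar z\|^2-\varepsilon_0\Delta(z)^2\qquad\text{if }\bar z\in\mathcal U\cap\mathcal V.\tag{4}$$

*Proof.* Let $m_1$ and $m_2$ be the differences between the values at $z$ and $\bar z$ of $I-P_{\mathcal V}$ and $(I-P_{\mathcal U})P_{\mathcal V}^{\alpha_1}$, respectively. For any two points, firm nonexpansiveness gives

$$\|Sz-S\bar z\|^2\le\|z-\bar z\|^2-\alpha\sum_{i=1}^2\alpha_i(2-\alpha_i)\|m_i\|^2-\alpha(1-\alpha)\|\alpha_1m_1+\alpha_2m_2\|^2.$$

The subtracted quadratic form is nonnegative, and it is uniformly positive definite on $\mathcal P_0$. In (3) we have $z-Sz=\alpha(\alpha_1m_1+\alpha_2m_2)$, and in (4) we have $\Delta(z)\le3\|m_1\|+\|m_2\|$. ∎

By (4), if the sets intersect and the parameters vary in $\mathcal P_0$, then $z^k$ converges to a point $z^\infty\in\mathcal U\cap\mathcal V$, and $\|z^k-z^\infty\|\le2r(z^k)$.

**Definition 2.** The *Friedrichs angle* between subspaces $\mathcal L\not\subset\mathcal T$ is given by $\sin\theta_F=\min\|P_{\mathcal T^\perp}v\|$, where the minimum is over unit vectors $v\in\mathcal L\cap(\mathcal L\cap\mathcal T)^\perp$.

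**Fact 2** [4]. Let $D=\frac12(I+R_{\mathcal L}R_{\mathcal T})$, and let $P$ be the projection onto $(\mathcal L\cap\mathcal T)\oplus(\mathcal L^\perp\cap\mathcal T^\perp)$. Then $DP=PD=P$ and $\|D-P\|=\cos\theta_F$.

**Fact 3** [17]. A nonexpansive map of a Euclidean space that has a bounded orbit has a fixed point.

We consider a cone program and its dual,

$$\min\{c^Tx: Ax+s=b,\ s\in\mathcal K\},\qquad \max\{-b^Ty: A^Ty+c=0,\ y\in\mathcal K^*\},$$

with $A\in\mathbb R^{m\times n}$. The cone $\mathcal K$ is a product of zero cones, semidefinite cones (including $\mathbb R_+$), and second-order cones of dimension at least three. The *primal-dual embedding* used in [2] is

$$\mathcal U=\{(x,s,y): Ax+s=b,\ A^Ty+c=0,\ c^Tx+b^Ty=0\},\qquad \mathcal V=\mathbb R^n\times\mathcal K\times\mathcal K^*.\tag{E1}$$

With $\mathcal C=\mathbb R^n\times\mathcal K^*\times\mathbb R_+$, the *homogeneous self-dual embedding* used in [5] is

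$$\mathcal U=\{(u,v):v=Qu\},\qquad\mathcal V=\mathcal C\times\mathcal C^*,\qquad Q=\begin{pmatrix}0&A^T&c\\-A&0&b\\-c^T&-b^T&0\end{pmatrix}.\tag{E2}$$

In both cases, (2) projects onto the cone first.

**Assumption 1.** The sets are given by (E1) or (E2), and the following hold.

- *A1.* The optimality system (E1) has exactly one solution $(x^*,s^*,y^*)$.
- *A2.* In each semidefinite or second-order factor, $s^*+y^*$ is an interior point of the cone.
- *A3.* In at least one such factor, both $s^*$ and $y^*$ are nonzero.

**Remark 1.** Uniqueness (A1) and strict complementarity (A2) are generic for solvable semidefinite programs [13]. If $\mathcal K$ is a single semidefinite cone and $0<n<m$, they imply A3. Indeed, if $s^*=0$, then $y^*\succ0$ can be moved along $\ker A^T$. If $y^*=0$, then $s^*\succ0$ and $x^*$ can be moved.

A *solution point* is $z^*=(x^*,s^*,y^*)$ for (E1). For (E2), it is any positive multiple of $(u^*,Qu^*)$, where $u^*=(x^*,y^*,1)$. The only other point in the intersection is the origin of (E2), see Appendix A.1. The iterates cannot converge to the origin if $\langle z^0,z^*\rangle>0$, since $\|z^k-tz^*\|\le\|z^0-tz^*\|$ for all $t>0$.

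## 3 Exact rates for GAP

We first describe the two sets near a solution point. Let $\mathcal L$ be the linear subspace parallel to $\mathcal U$. Define $d$ by adding $j(p-j)$ for each semidefinite factor of order $p$ in which $s^*$ has rank $j$, and $p-2$ for each second-order factor of dimension $p$ in which $s^*$ and $y^*$ are both nonzero. Then A3 says that $d\ge1$.

**Proposition 1.** Let Assumption 1 hold and let $z^*$ be a solution point. There are an orthogonal decomposition $\mathcal Z_1\oplus\mathcal Z_2\oplus\mathcal Z_3$ of the space, a closed convex cone $\mathcal D\subset\mathcal Z_3$, and a map $g(z)=g(z_1,z_2)\in\mathcal Z_3$ with the following properties. Here $\mathcal T=\mathcal Z_1\oplus\mathcal Z_2$.

1. The map $g$ is homogeneous quadratic in $z_2$, with coefficients that are smooth in $z_1$ near $0$. For small $z$, we have $z^*+z\in\mathcal V$ if and only if $z_3-g(z)\in\mathcal D$.
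2. The space $\mathcal L^\perp\cap\mathcal T^\perp$ is spanned by a unit vector $w$. It satisfies $\langle w,v\rangle>0$ for $v\in\mathcal D\setminus\{0\}$, and $\langle w,g(0,z_2)\rangle>0$ for $z_2\ne0$.
3. Near $z^*$, the set $\mathcal U\cap\mathcal V$ equals $z^*+\mathcal N_0$, where $\mathcal N_0=\mathcal L\cap\mathcal Z_1$. The space $\mathcal N=\mathcal L\cap\mathcal T\cap\mathcal N_0^\perp$ has dimension $d$.

This is proved in Appendix A.1.

The space $\mathcal T$ is tangent to the active manifold $\{z_3=g(z)\}$ of the cone. The affine set therefore touches this manifold along $d$ directions that do not lead to other solutions. The curvature in those directions is the symmetric operator $H$ on $\mathcal N$ defined by

$$\langle\xi,H\xi\rangle=2\langle w,g(0,\xi_2)\rangle .$$

It is positive definite, because $\xi\mapsto\xi_2$ is injective on $\mathcal N$.

**Definition 3.** A sequence is *slow* if $r(z^k)=\Theta(k^{-1/2})$ and $\Delta(z^k)=\Theta(k^{-1})$.

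For a slow sequence, the shadows $P_{\mathcal U}z^k$ and $P_{\mathcal V}z^k$ have error $r(z^k)+O(k^{-1})$, so monitoring them does not help.

**Theorem 1.** Let Assumption 1 hold, let $z^*$ be a solution point, and let $\mathcal P_0\subset\mathcal P$ be compact. There are a ball $B$ centered at $z^*$ and a constant $M$ such that the following hold, however the parameters are selected from $\mathcal P_0$ in each iteration.

1. If $z^k\to z^*$, then the sequence either converges R-linearly or is slow.
2. It is slow whenever $z^0\in B$ and $\|P_{\mathcal N}(z^0-z^*)\|>M\|z^0-z^*\|^2$.

This is proved in Appendix A.3. For constant parameters, the linear alternative is exceptional, and the slow one can be computed.

**Theorem 2.** Let Assumption 1 hold, and let the parameters be constant and in $\mathcal P$.

1. If a slow sequence converges to a solution point, then for some eigenvalue $\kappa$ of the operator $H$ at that point,
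$$\lim_{k\to\infty}\sqrt k\;r(z^k)=\frac1{\kappa\sqrt\chi},\qquad \chi=\frac{\alpha}{1/\alpha_1+1/\alpha_2-1}.\tag{5}$$
2. Each solution point has a neighborhood in which almost every $z^0$ gives a slow sequence.
3. Suppose that $\alpha=1$ and $\alpha_1,\alpha_2\ne1$. Then, outside a null set of starting points in the whole space, every sequence that converges to a solution point is slow.

This is proved in Appendix A.4. The eigenvalue $\kappa$ may depend on the sequence when $d>1$.

**Remark 2.** The proof also shows that, in part 1, $P_{\mathcal V}z^k$ lies on the active manifold for all large $k$. Finite identification thus takes place. What fails is the clean intersection assumed in [3, 6], and by Proposition 1 it fails for every program that satisfies Assumption 1.

## 4 Comparison with the subspace case

The table compares the rates for subspaces with the asymptotic error (5).

| Parameters | Rate on subspaces | Error on the embedding |
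|---|---|---|
| $\alpha=\alpha_1=\alpha_2=1$ | $\cos^2\theta_F$ | $\kappa^{-1}k^{-1/2}$ |
| as in (1) | $\gamma^*$ | $\sqrt{\sin\theta_F}\,\kappa^{-1}k^{-1/2}$ |

For a given $\kappa$, relaxation only rescales the iteration count by $\chi$. No triple in $\mathcal P$ maximizes $\chi$. It grows without bound as $\alpha_1,\alpha_2\to2$ with $\alpha$ fixed.

The informal reason is as follows. On the tangent subspaces, $S$ is the identity on $\mathcal N$, and it multiplies $w$ by

$$\mu=1-\alpha+\alpha(1-\alpha_1)(1-\alpha_2).$$

An error in $\mathcal N$ is reduced only through curvature, at a speed proportional to the distance from the iterate to the cone. Douglas-Rachford splitting has $\mu=1$, so it can stay at a fixed distance from the cone in the direction $-w$. Every triple in $\mathcal P$ has $|\mu|<1$ and loses this distance.

## 5 Varying and adaptive parameters

The adaptive method of [1], with the safeguard proposed there, uses $\alpha=1$ and $\alpha_1=\alpha_2\in[1,2-\epsilon]$ after the first step. Theorem 1 applies to it.

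One may instead let the relaxation parameters approach $2$. For schedules of the following kind, this still does not give linear convergence to the intersection.

**Theorem 3.** Let Assumption 1 hold. Fix in advance any sequence of parameters with $\alpha=1$ and $\alpha_1,\alpha_2\in[0,2]\setminus\{1\}$. The starting points from which $z^k$ converges to a solution point with $\sum_kr(z^k)<\infty$ form a null set.

*Proof.* Cover the solution points by countably many open balls from Lemma 3 in Appendix A.2. For a sequence as in the statement, some $z^j$ lies in the null set that the lemma associates with one of these balls and with the parameters from step $j$ onward. It is therefore enough to show that preimages of null sets under each $S$ are null.

The map $P_{\mathcal U}^{\alpha_2}$ is affine and invertible. The map $P_{\mathcal V}^{\alpha_1}$ is linear and invertible on the free and zero factors. On the other factors, it keeps the spectral frame and multiplies the negative eigenvalues by $1-\alpha_1\ne0$. (The eigenvalues of $(t,v)$ for a second-order cone are $t\pm\|v\|$.) Outside a closed null set, the eigenvalues of each factor are nonzero, distinct, and have distinct images. There $P_{\mathcal V}^{\alpha_1}$ is a local diffeomorphism, and the claim follows. ∎

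Two possibilities remain. The shadows may converge quickly while $z^k$ stays away from the intersection, and the parameters may depend on the iterates. The next section bounds what these can achieve in the worst case.

## 6 An example where Douglas-Rachford is optimal

Let $\theta\in(0,\pi/4]$, $a=\tan\theta$, and $\mathbf 1=(1,1,1)$. With $x=(\bar x,x_4)\in\mathbb R^3\times\mathbb R$, consider

$$\text{minimize }\ a\mathbf 1^T\bar x+x_4\quad\text{subject to}\quad a\bar x\ge0,\quad \operatorname{diag}(1,x_4)\succeq0 .$$

Write $s=(\bar s,\Sigma)$ and $y=(\bar y,Y)$, where $\bar s,\bar y\in\mathbb R^3$ and $\Sigma,Y$ are symmetric $2\times2$ matrices. The affine set in (E1) is given by

$$\bar s=a\bar x,\quad\Sigma=\operatorname{diag}(1,x_4),\quad\bar y=\mathbf 1,\quad Y_{22}=1,\quad a\mathbf 1^T\bar x+x_4+Y_{11}=0.\tag{6}$$

For $h\in\mathbb R$, let $z(h)$ be the point with

$$x=0,\quad\bar s=-h\mathbf 1,\quad\Sigma=\operatorname{diag}(1,-h),\quad\bar y=\mathbf 1,\quad Y=\operatorname{diag}(-h,1).$$

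Assumption 1 holds with $z^*=z(0)$, and $z(h)=z^*-\sqrt5\,hw$. The space $\mathcal T^\perp$ consists of the coordinates $\bar s,\Sigma_{22},Y_{11}$, and $\mathcal L\cap\mathcal T=\mathcal N$ is the $Y_{12}$-axis.

The Friedrichs angle between $\mathcal L$ and $\mathcal T$ is $\theta$. To see this, drop the last equation in (6). The resulting direction space is the orthogonal sum of $\mathcal N$ and five lines with disjoint coordinates. Their angles to $\mathcal T$ are $\theta,\theta,\theta,\pi/4,\pi/2$, so $\theta_F\ge\theta$. The vectors in the span of the first three lines with $\mathbf 1^T\bar x=0$ belong to $\mathcal L$ and give equality.

We allow every iteration of the form

$$z^{k+1}=\big(\omega_0I+\omega_1R_{\mathcal U}+\omega_2R_{\mathcal V}+\omega_3R_{\mathcal U}R_{\mathcal V}\big)z^k,\qquad\omega_i\ge0,\quad\textstyle\sum_i\omega_i=1,\tag{7}$$

with weights that may change with $k$. Since $R_{\mathcal U}$ is affine, this includes (2) for all parameters in $[0,1]\times[0,2]^2$.

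**Theorem 4.** Consider the embedding (E1) of this program. For almost every $z^0$ with $\|z^0-z(\frac12)\|\le\frac14\tan^2(\theta/2)$, the following hold.

1. For every sequence of weights in (7), there is $\varepsilon>0$ such that
$$\min\big\{\|P_{\mathcal U}z^k-z^*\|,\ \|P_{\mathcal V}z^k-z^*\|\big\}\ge\varepsilon\cos^k\theta\qquad\text{for all }k.$$
2. Douglas-Rachford splitting satisfies $\|P_{\mathcal V}z^k-z^*\|=O(\cos^k\theta)$.

This is proved in Appendix A.5.

The exceptional set does not depend on the weights, so they may be chosen with full knowledge of the problem and of $z^0$. The best asymptotic rate over all rules is therefore exactly $\cos\theta_F$. For comparison, $H=1/\sqrt5$ here, and Theorem 2 shows that the parameters (1) give $\|z^k-z^*\|\sim\sqrt{5\sin\theta/k}$ from almost every starting point.

**Remark 3.** The constant $\varepsilon$ depends on $z^0$ and on the weights. Like the results of [1], Theorem 4 concerns the asymptotic rate. It does not bound the performance of a schedule designed for one prescribed accuracy.

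## 7 Conclusions

Under Assumption 1, the parameters that are optimal for subspaces give only sublinear convergence on both standard embeddings, apart from a null set of starting points. We found the exact order and its dependence on the three parameters. We also showed that no parameter rule can guarantee an asymptotic rate below $\cos\theta_F$ on the primal-dual embedding.

Linear programs, for which $d=0$, are not covered. Neither are line searches with $\alpha>1$, or methods that combine several past iterates.

## A Appendix

### A.1 Proof of Proposition 1

We split $\mathbb R^m=E_s\oplus E_0\oplus E_y$ one factor at a time.

In a semidefinite factor, choose an orthonormal basis in which $s^*=\operatorname{diag}(\Lambda,0)$ and $y^*=\operatorname{diag}(0,\Lambda')$, with $\Lambda,\Lambda'\succ0$. Assign the upper left, off-diagonal, and lower right blocks to $E_s$, $E_0$, and $E_y$. For small $z_1$,

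$$\begin{pmatrix}\Lambda+z_1&z_2\\z_2^T&z_3\end{pmatrix}\succeq0\iff z_3-z_2^T(\Lambda+z_1)^{-1}z_2\succeq0 .$$

A second-order factor with $s^*,y^*\neq0$ has orthonormal coordinates in which the cone is $\{(t_1,v,t_3):2t_1t_3\ge\|v\|^2,\ t_1,t_3\ge0\}$, $s^*=(\Lambda,0,0)$, and $y^*=(0,0,\Lambda')$. Assign the three parts in the same way. The local condition is $z_3-\|z_2\|^2/(2\Lambda+2z_1)\ge0$.

A remaining factor is assigned to $E_s$ if $s^*$ is interior, and to $E_y$ if $s^*=0$. It contributes nothing to $g$. The same descriptions hold for $\mathcal K^*$ at $y^*$, with $E_s$ and $E_y$ exchanged. Note that $\dim E_0=d$.

Let $\mathcal Z_2$ consist of the $E_0$-parts of $s$ and $y$. Define

$$\begin{aligned}
\text{(E1):}&\quad\mathcal Z_3=\{0\}\times E_y\times E_s,&&w\propto(0,y^*,s^*),\\
\text{(E2):}&\quad\mathcal Z_3=(\{0\}\times E_s\times\{0\})\times(\mathbb R^n\times E_y\times\mathbb R),&&w\propto(Qu^*,u^*),
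\end{aligned}$$

with positive constants of proportionality. Here $Qu^*=(0,s^*,0)$. Let $\mathcal Z_1$ be the remaining coordinates. This gives part 1.

Every nonzero factor of $\mathcal D$ is self-dual and has the corresponding part of $w$ in its interior. Also, $g(0,z_2)\in\mathcal D\setminus\{0\}$ for $z_2\ne0$. This proves the two inequalities in part 2.

Next, we claim that

$$\hat y\in E_y,\quad A^T\hat y+\tau c=0,\quad\tau b-A\hat x\in E_s\quad\Longrightarrow\quad(\hat x,\hat y)=\tau(x^*,y^*).\tag{8}$$

The difference $(x',y')$ of the two sides satisfies $y'\in E_y$, $A^Ty'=0$, and $Ax'\in E_s$. For small $t$, the triple $(x^*+tx',s^*-tAx',y^*+ty')$ is then feasible and complementary. By A1, $(x',y')=0$.

For (E1), $\mathcal L^\perp$ is the range of $(\hat x,\hat y,\tau)\mapsto(A^T\hat y+\tau c,\ \hat y,\ \tau b-A\hat x)$. By (8), this range meets $\mathcal Z_3$ in $\mathbb Rw$, and the map is injective. Hence $\dim\mathcal L=m-1$, while $\dim\mathcal Z_3=m-d$.

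For (E2), skew-symmetry gives $\mathcal L^\perp=\{(Qu,u)\}$, and (8) again gives $\mathcal L^\perp\cap\mathcal Z_3=\mathbb Rw$. Here $\dim\mathcal L=n+m+1$ and $\dim\mathcal Z_3=n+m+1-d$.

This completes part 2. It also shows that $\dim(\mathcal L\cap\mathcal T)=\dim\mathcal L-\dim\mathcal Z_3+1$ equals $d$ for (E1) and $d+1$ for (E2).

Write $\langle w,z\rangle=\langle w,z_3-g(z)\rangle+\langle w,g(z)\rangle$. By part 2 and compactness, there is $C$ such that

$$\|z_2\|^2+\|z_3\|\le C\langle w,z\rangle\qquad\text{if }z\text{ is small and }z^*+z\in\mathcal V.\tag{9}$$

Since $w\perp\mathcal L$, the intersection is locally $z^*+\mathcal N_0$. For (E1), A1 gives $\mathcal N_0=\{0\}$. For (E2), a point of the intersection near $z^*$ can be scaled to a primal-dual feasible triple with nonpositive gap, which must be the solution. Thus $\mathcal N_0=\mathbb Rz^*$, and by convexity the intersection is the closed ray through $z^*$. In both cases $\dim\mathcal N=d$. ∎

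### A.2 Lemmas

In A.2–A.4 we translate $z^*$ to the origin, so that $\mathcal U=\mathcal L$. We work in a sufficiently small ball $B$ around it, which every GAP operator maps into itself. The letter $C$ denotes constants.

Let $\mathcal F=(\mathcal L\cap\mathcal T)^\perp$, and write

$$z=e+\xi+f,\qquad e\in\mathcal N_0,\quad\xi\in\mathcal N,\quad f\in\mathcal F .$$

Then $r(z)=\|\xi+f\|\ge\|z_2\|$ on $B$. Let $p=P_{\mathcal V}z$ and $\lambda=z_3-p_3$. Since $e\in\mathcal V$, both $r(p)$ and $\|z-p\|$ are at most $r(z)$. Hence

$$\|g(p)\|\le Cr(z)^2,\qquad\|Dg(p)\|\le Cr(z),\qquad\|\lambda\|\le \min\{r(z),\Delta(z)\}.\tag{10}$$

Let $\Pi$ be the projection onto the polar cone of $\mathcal T+\mathcal D$. This cone is the polar of $\mathcal D$ within $\mathcal Z_3$.

**Lemma 1.** For $z\in B$,

$$\lambda=\Pi(z-g(p)),\qquad z-p=\lambda-Dg(p)^T\lambda,\tag{11}$$

$$C^{-1}\Delta(z)\le\|f\|+\|\xi\|^2\le C\Delta(z).\tag{12}$$

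*Proof.* With $p_1,p_2$ fixed, $p_3$ minimizes the distance to $z_3$ over $g(p)+\mathcal D$, locally and hence globally. Moreau's decomposition gives the first identity. For $v\in\mathcal T$, the curve $t\mapsto p+tv+g(p+tv)-g(p)$ lies in $\mathcal V$ for small $t$ of either sign. Thus $z-p\perp v+Dg(p)v$, which is the second identity.

The left inequality in (12) holds because $e+\xi\in\mathcal U$ and $e+\xi+g(e+\xi)\in\mathcal V$.

For the right inequality, $\langle w,p\rangle\le\operatorname{dist}(p,\mathcal L)\le\Delta(z)$, so (9) gives $\|p_2\|^2+\|p_3\|\le C\Delta(z)$. The point $z$ is then within $C\Delta(z)$ of both subspaces $\mathcal L$ and $\mathcal T$, so $\|f\|\le C\Delta(z)$. Finally,

$$\|\xi\|\le C\|\xi_2\|\le C\big(\|p_2\|+\|z-p\|+\|f\|\big)\le C\sqrt{\Delta(z)}.\qquad∎$$

For $\zeta\in\mathcal Z_3$, let $S_\zeta$ be the GAP operator for the sets $\mathcal L$ and $\zeta+\mathcal T+\mathcal D$:

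$$S_\zeta z=(1-\alpha)z+\alpha P_{\mathcal L}^{\alpha_2}\big(z-\alpha_1\Pi(z-\zeta)\big).$$

It is Lipschitz and positively homogeneous in $(\zeta,z)$. It satisfies $S_\zeta z=e+\xi+S_\zeta f$, with $S_\zeta f\in\mathcal F$. By (10) and (11), the components of $Sz$ are

$$\xi^+=\xi+\alpha\alpha_1P_{\mathcal N}Dg(p)^T\lambda,\qquad f^+=S_{g(p)}f+O\big(r(z)\Delta(z)\big).\tag{13}$$

**Lemma 2.** For each compact $\mathcal P_0\subset\mathcal P$ there are $\beta\in(0,1)$, $C$, and a ball $B$ such that, for $z\in B$ and parameters in $\mathcal P_0$,

$$\|f^+\|\le\beta\|f\|+C\|\xi\|^2,\qquad\|\xi^+-\xi\|\le C\big(\|\xi\|+\|f\|\big)\big(\|f\|+\|\xi\|^2\big).$$

*Proof.* The second bound follows from (10), (12), and (13).

By Proposition 1(2), $\mathcal L\cap(\mathcal T+\mathcal D)=\mathcal L\cap\mathcal T$. The residual for the pair $\mathcal L$, $\mathcal T+\mathcal D$ is therefore bounded away from zero on the unit sphere of $\mathcal F$. By (4) and homogeneity, $\|S_0f\|\le\beta_0\|f\|$ with $\beta_0<1$, uniformly on $\mathcal P_0$. Now (10) and (13) give

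$$\|f^+\|\le\beta_0\|f\|+C(\|f\|^2+\|\xi\|^2).$$

Shrinking $B$ gives the first bound. ∎

**Lemma 3.** There are a ball $B$ and $\delta>0$ such that, for every fixed sequence of parameters in $[0,1]\times[0,2]^2$, the set $\Gamma=\{z^0\in B:\sum_kr(z^k)\le\delta\}$ is null.

*Proof.* The maps $z\mapsto p$ and $z\mapsto\lambda$ are nonexpansive, and $Dg$ is Lipschitz. By (10) and (13), any two points $z,\tilde z\in B$ satisfy

$$\|(\xi^+-\xi)-(\tilde\xi^+-\tilde\xi)\|\le C\big(r(z)+r(\tilde z)\big)\|z-\tilde z\|.$$

Let $z^0,\tilde z^0\in\Gamma$. Then $\xi^k,\tilde\xi^k\to0$ and $\|z^k-\tilde z^k\|\le\|z^0-\tilde z^0\|$. Summing over $k$ gives

$$\|\xi^0-\tilde\xi^0\|\le2C\delta\|z^0-\tilde z^0\|.$$

If $2C\delta<1$, the Borel set $\Gamma$ thus meets each translate of $\mathcal N$ in at most one point. Since $d\ge1$, it is null by Fubini's theorem. ∎

### A.3 Proof of Theorem 1

Take $\beta$ and $C$ from Lemma 2, and let $\bar\beta=(1+\beta)/2$, so that $\beta<\bar\beta^2$. Choose $M$, and then the radius $\epsilon\le1$ of $B$, such that

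$$C(1/M+3\epsilon)\le1-\bar\beta,\qquad\beta+C\sqrt M\epsilon^{3/2}\le\bar\beta,\qquad\beta+CM^2\epsilon^3\le\bar\beta .$$

After discarding finitely many iterates, we may assume $z^0\in B$. Write $\rho_k=\|\xi^k\|$ and $\sigma_k=\|f^k\|$.

**Case 1** ($\rho_k\le M\sigma_k^2$ for all $k$). Lemma 2 gives $\sigma_{k+1}\le\beta\sigma_k+CM^2\sigma_k^4\le\bar\beta\sigma_k$. Therefore

$$r(z^k)\le(1+M)\bar\beta^k\,r(z^0),\tag{14}$$

and the convergence is R-linear.

**Case 2** ($\rho_k>M\sigma_k^2$ for some $k$). At such an index, Lemma 2 gives $|\rho_{k+1}-\rho_k|\le C(1/M+3\epsilon)\rho_k$, so $\rho_{k+1}\ge\bar\beta\rho_k$. It also gives

$$M\sigma_{k+1}^2\le\rho_k\big(\beta+C\sqrt M\rho_k^{3/2}\big)^2\le\bar\beta^2\rho_k<\rho_{k+1}.$$

The inequality of Case 2 thus persists at all later indices. From then on,

$$\frac{\sigma_{k+1}}{\rho_{k+1}^2}\le\frac{\beta}{\bar\beta^2}\,\frac{\sigma_k}{\rho_k^2}+\frac C{\bar\beta^2},$$

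so this ratio is bounded. Together with Lemma 2, this yields

$$\sigma_k=O(\rho_k^2),\qquad\xi^{k+1}-\xi^k=O(\rho_k^3).\tag{15}$$

The increments of $\rho_k^{-2}$ are then bounded, and $r(z^k)\ge\rho_k=\Omega(k^{-1/2})$.

Conversely, (12) gives $r(z)^2\le C\Delta(z)$. By (4), there is $\varepsilon_1>0$ with $r(z^{k+1})^2\le r(z^k)^2-\varepsilon_1r(z^k)^4$. Hence $r(z^k)=O(k^{-1/2})$. By (12) and (15), $\Delta(z^k)=\Theta(\rho_k^2)=\Theta(k^{-1})$, so the sequence is slow.

The condition in part 2 of the theorem puts $k=0$ in Case 2. ∎

### A.4 Proof of Theorem 2

A sequence that starts in $B$ and is not slow satisfies (14). If $z^0$ is close enough to $z^*$, it therefore lies in the null set of Lemma 3. This proves part 2. Part 3 follows from Theorems 1 and 3.

For part 1, let $z^*$ be the limit of the sequence, and note that (15) holds. We first find the normal vector to leading order, and then solve the recursion for $\xi^k$.

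**The normal vector.** Let $g_0(z)=g(0,z_2)$. Since $p_1^k\to0$ and $p_2^k=\xi_2^k+O(\rho_k^2)$,

$$g(p^k)=g_0(\xi^k)+o(\rho_k^2),\qquad Dg(p^k)=Dg_0(\xi^k)+o(\rho_k).\tag{16}$$

The sequences $\phi^k=f^k/\rho_k^2$ and $\zeta^k=g_0(\xi^k/\rho_k)$ are bounded. By (11), (13), (15), (16), and homogeneity,

$$\phi^{k+1}=S_{\zeta^k}\phi^k+o(1),\qquad\zeta^{k+1}-\zeta^k\to0,\qquad\lambda^k/\rho_k^2=\Pi(\phi^k-\zeta^k)+o(1).$$

Let $(\phi,\zeta)$ be a cluster point of $(\phi^k,\zeta^k)$. A diagonal argument gives a bounded sequence $(\psi^i)_{i\in\mathbb Z}$ with $\psi^0=\phi$ and $\psi^{i+1}=S_\zeta\psi^i$. By Fact 3, $S_\zeta$ has a fixed point, so (3) gives $\sum_{i\in\mathbb Z}\|\psi^{i+1}-\psi^i\|^2<\infty$. The terms are nonincreasing in $i$ and tend to zero as $i\to-\infty$. They therefore all vanish, and $S_\zeta\phi=\phi$.

With $\bar\lambda=\Pi(\phi-\zeta)$, the fixed-point equation reads

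$$\alpha_1\bar\lambda+\alpha_2P_{\mathcal L^\perp}(\phi-\alpha_1\bar\lambda)=0 .$$

Thus $\bar\lambda\in\mathcal L^\perp\cap\mathcal Z_3$, say $\bar\lambda=-tw$. Taking the inner product with $w$ gives $\langle w,\phi\rangle=\alpha_1t(1/\alpha_2-1)$.

By Moreau's decomposition, $v=\phi_3-\zeta-\bar\lambda$ lies in $\mathcal D$ and satisfies $t\langle w,v\rangle=0$. Moreover,

$$0\le\langle w,v\rangle=\alpha\alpha_1t/\chi-\langle w,\zeta\rangle .$$

Since $H$ is positive definite, $\langle w,\zeta\rangle>0$. Hence $t>0$, $v=0$, and $\alpha\alpha_1t=\chi\langle w,\zeta\rangle$.

This holds at every cluster point. With $\kappa_k=\langle\xi^k,H\xi^k\rangle/\rho_k^2$, we conclude that

$$\alpha\alpha_1\lambda^k=-\eta_kw+o(\eta_k),\qquad\eta_k=\tfrac12\chi\kappa_k\rho_k^2.\tag{17}$$

At every cluster point, $\phi_3-\zeta=-tw$ is also interior, within $\mathcal Z_3$, to the polar of $\mathcal D$. For large $k$, (11) therefore gives $p_3^k=g(p^k)$, which is Remark 2.

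**The slow recursion.** We have $P_{\mathcal N}Dg_0(\xi)^Tw=H\xi$ for $\xi\in\mathcal N$. By (13), (16), and (17),

$$\xi^{k+1}=\xi^k-\eta_kH\xi^k+o(\eta_k\rho_k).$$

Expanding the norm and the Rayleigh quotient gives

$$\rho_{k+1}^{-2}-\rho_k^{-2}=\chi\kappa_k^2+o(1),\tag{18}$$

$$\kappa_{k+1}-\kappa_k=-2\eta_k\Big(\big\|(H-\kappa_kI)\xi^k\big\|^2/\rho_k^2+o(1)\Big).\tag{19}$$

The quotient in (19) is at least the squared distance from $\kappa_k$ to the spectrum of $H$, and the increments tend to zero. For large $k$, the sequence $\kappa_k$ therefore cannot cross, upward, a given compact interval of positive length that contains no eigenvalue. It follows that $\kappa_k$ converges.

Since $\sum_k\eta_k=\infty$, (19) forces the limit $\kappa$ to be an eigenvalue. Now (18) gives $\rho_k^{-2}\sim\chi\kappa^2k$, and $r(z^k)\sim\rho_k$ by (15). ∎

### A.5 Proof of Theorem 4

Let $t=\tan^2(\theta/2)$ and $\delta=t/4<0.043$, and note that $\cos\theta=(1-t)/(1+t)$. We follow three quantities through the iteration.

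**The height.** We have $R_{\mathcal U}z(h)=z(-h)$ and $R_{\mathcal V}z(h)=z(-|h|)$. Apply the given sequence of weights also to the starting point $z(\frac12)$. This produces points $z(h_k)$, where $|h_k|$ is nonincreasing. By nonexpansiveness,

$$\|z^k-z(h_k)\|\le\delta\qquad\text{for all }k.\tag{20}$$

**The curved coordinate.** The entry $Y_{12}$ does not occur in (6), so $P_{\mathcal U}$ leaves it unchanged. Suppose that $Y$ has eigenvalues $\lambda_+\ge\lambda_-$ with $\lambda_+>0$, and let $\ell=\max(-\lambda_-,0)/\lambda_+$. Then $P_{\mathcal V}$ multiplies $Y_{12}$ by $1/(1+\ell)$, and $R_{\mathcal V}$ multiplies it by $(1-\ell)/(1+\ell)$. By (20),

$$\ell_k\le\frac{|h_k|+\delta}{1-\delta}<1,\qquad\text{and so}\qquad|Y_{12}^{k+1}|\ge\frac{1-\ell_k}{1+\ell_k}\,|Y_{12}^k|.\tag{21}$$

Both shadows of $z^k$ are at distance at least $|Y_{12}^k|/2$ from $z^*$.

**The flat coordinates.** Let $J\in\mathbb R^{3\times2}$ have orthonormal columns orthogonal to $\mathbf 1$. Let $W(z)$ be the $2\times2$ matrix with rows $\bar x^TJ$ and $\bar s^TJ$, so that $W(z^*)=0$.

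By (6), $P_{\mathcal U}$ projects the columns of $W$ onto the line spanned by $(\cos\theta,\sin\theta)$. If $\bar s<0$, then $P_{\mathcal V}$ projects them onto the line spanned by $(1,0)$. If $\bar s>0$, it leaves them unchanged. Let $F_1$ and $F_2$ be the reflections in these two lines, so that $F_1F_2$ is a rotation by $2\theta$.

We assume that $Y_{12}^0\ne0$ and $\det W(z^0)\ne0$. This excludes a null set that does not depend on the weights. The proof of part 1 has two cases.

**Case 1** ($|h_j|\le t/2$ for some $j$). By (21), $Y_{12}^k$ never vanishes, and $\ell_k\le t$ for $k\ge j$. Thus $|Y_{12}^{k+1}|\ge\cos\theta\,|Y_{12}^k|$ for $k\ge j$, which gives the bound.

**Case 2** ($|h_k|>t/2$ for all $k$). By (20), all entries of $\bar s^k$ have the sign of $-h_k$. If $h_k>0$, then $W(z^{k+1})=G_kW(z^k)$ and $h_{k+1}=\mu_kh_k$, where

$$G_k=(\omega_0I+\omega_3F_1F_2)+F_1(\omega_1I+\omega_2F_1F_2),\qquad\mu_k=(\omega_0+\omega_3)-(\omega_1+\omega_2).$$

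If $h_k<0$, the same formulas hold with the weights replaced by $(\omega_0+\omega_2,\ \omega_1+\omega_3,\ 0,\ 0)$.

For $\omega,\omega'\ge0$, the matrix $\omega I+\omega'F_1F_2$ multiplies all lengths by $|\omega+\omega'e^{2i\theta}|$. This factor lies between $(\omega+\omega')\cos\theta$ and $\omega+\omega'$. The two terms of $G_k$ have total weights $(1\pm\mu_k)/2$. The smallest singular value therefore satisfies

$$\sigma_{\min}(G_k)\ge\frac{1+|\mu_k|}2\cos\theta-\frac{1-|\mu_k|}2=\cos\theta\;\frac{|\mu_k|-t}{1-t}.$$

Since $t/2<|h_k|\le\frac12$, we have $t<|\mu_k|\le1$ and $\prod_k|\mu_k|\ge t$. Hence $\sum_k(1-|\mu_k|)<\infty$, and

$$\varepsilon=\sigma_{\min}(W(z^0))\prod_{k=0}^\infty\frac{|\mu_k|-t}{1-t}>0 .$$

It follows that $\sigma_{\min}(W(z^k))\ge\varepsilon\cos^k\theta$. At either shadow, $W$ equals $W(z^k)$ multiplied from the left by a nonzero orthogonal projection. Its norm is thus at least $\sigma_{\min}(W(z^k))$. This proves part 1.

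**Douglas-Rachford splitting.** Here $h_k=\frac12$ for all $k$. By (20), $P_{\mathcal V}$ multiplies each of $Y_{12}$ and $\Sigma_{12}$ by a factor in

$$\big[\tfrac23(1-\delta),\ \tfrac23(1+\delta)\big]\subset(0.6,\,0.7).$$

The reflection $R_{\mathcal U}$ preserves $Y_{12}$ and negates $\Sigma_{12}$. One iteration thus multiplies $Y_{12}$ by its factor, and $\Sigma_{12}$ by one minus its factor. Both entries are $O(0.7^k)$.

At points of the ball where these two entries vanish, $P_{\mathcal V}$ is the projection onto $z^*+\mathcal T$. By nonexpansiveness, with $D$ as in Fact 2,

$$P_{\mathcal V}z^k-z^*=P_{\mathcal T}(z^k-z^*)+O(0.7^k),\qquad z^{k+1}-z^*=D(z^k-z^*)+O(0.7^k).$$

Since $0.7<\cos(\pi/4)\le\cos\theta$, Fact 2 shows that the component of $z^k-z^*$ orthogonal to $\mathcal N\oplus\mathbb Rw$ is $O(\cos^k\theta)$. The component in $\mathcal N$ is $O(0.7^k)$, and $P_{\mathcal T}w=0$. This proves part 2. ∎
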